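# Gradient Descent in the Neural Tangent Regime Needs $k^4$ Collocation Points to Learn the $k$-th 1-D Heat Mode with Two-Layer ReLU³ Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Gu and Ng proved that gradient descent finds a global optimum of the empirical loss of wide two-layer ReLU³ physics-informed neural networks (PINNs). We determine how many collocation points are needed before this optimum approximates the solution. We consider the heat equation on a $d$-dimensional cube, started from a sine mode of large frequency $k$. We use their neural tangent scaling and Gaussian initialization, samples independent of the initialization, and sufficiently large widths. The error is measured over a fixed number of decay times, for which finite differences need $\mathcal O(k^d)$ nodes. For $d=1$, order $k^4$ points are necessary and sufficient, and the lower bound holds for every placement of the points and every stopping time. In general the optimal number is $k^{2d(d+3)/(d+1)}$, up to logarithms. Uniform sampling on a time interval of length $T$ needs $Tk^{2(d+1)(d+4)/(d+2)}$ points, up to one logarithm. Multiplying the time input of the network by $k$ reduces the requirement to $\mathcal O(k^d)$.

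## 1. Introduction

Physics-informed neural networks solve a partial differential equation by minimizing its residual at finitely many collocation points (Raissi et al., 2019). We study the problem

$$
\begin{aligned}
&\mathcal Du:=\partial_tu-\Delta_xu=0\quad\text{in }(0,T)\times\Gamma,\qquad \Gamma=(-1,1)^d,\\
&u=0\ \text{ on }[0,T]\times\partial\Gamma,\qquad u(0,x)=g_k(x):=\textstyle\prod_{i=1}^d\sin(k\pi x_i),
\end{aligned}\tag{1}
$$

where $k\in\mathbb N$. Its solution is $u_k=e^{-\mu t}g_k$ with $\mu=d\pi^2k^2$. The case $d=k=T=1$ is the numerical example of Gao et al. (2023). Given interior samples $z_i$ and initial or boundary samples $\tilde z_j$, a network $\phi$ is trained on

$$
\mathcal L=\frac1{2n_1}\sum_{i=1}^{n_1}|\mathcal D\phi(z_i)|^2+\frac{\nu}{2n_2}\sum_{j=1}^{n_2}|\phi(\tilde z_j)-u_k(\tilde z_j)|^2. \tag{2}
$$

Gao et al. showed that gradient descent drives (2) to zero for any distinct samples, once a two-layer ReLU³ network is wide enough. They observed that the test error falls with the loss, and left generalization open. Later work improved the width and the learning rate (Xu et al., 2024), treated more general operators (Song et al., 2024; Lyu, 2026), and estimated the eigenvalues of the Gram matrix (Jin & Wu, 2026). These results concern the training loss.

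It is known that a small or zero loss can come with a large error (Doumèche et al., 2025; Langer, 2026). Those constructions do not say which optimum gradient descent selects. Andersen & Matsubara (2026) give numerical evidence that trained PINNs do overfit their collocation points. At large width, training reduces to a kernel method (Wang et al., 2022), and kernel collocation has upper error bounds in terms of the fill distance (Batlle et al., 2023). We know of no earlier sharp lower bound for the trained network that covers every placement of the samples.

### 1.1. The Contributions

All results below are for large $k$, sufficiently large width, and samples independent of the initialization. Accuracy refers to the relative $L^2$ error on $0<t<A/\mu$, with $A$ fixed and $A/\mu\le T\le1$.

- We prove a lower bound for arbitrary samples (Theorem 3.4). They may be clustered or tailored to the exact solution, and the number of boundary samples is unrestricted. Below the bound the loss still tends to zero, but no iterate is accurate.
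- We attain this bound by putting the samples on a few time slices (Theorem 4.4(i)). The two bounds agree up to constants for $d=1$, and up to logarithms for $d\ge2$.
- We find the larger threshold for uniform sampling, up to one logarithm (Theorems 3.5 and 4.4(ii)).
- We show that stretching the time input removes the gap to finite differences (Theorem 4.5).

*Table 1. Number of points needed for fixed accuracy, without logarithms.*

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Best placement | $k^4$ | $k^{20/3}$ | $k^9$ |
| Uniform sampling | $Tk^{20/3}$ | $Tk^9$ | $Tk^{56/5}$ |
| Stretched time input (sufficient) | $k$ | $k^2$ | $k^3$ |

The cause is that gradient descent favors a small isotropic Sobolev norm, while $u_k$ has frequency $k$ in space and $k^2$ in time. A function that decays much too slowly has a far smaller norm. Its residual can be hidden from the samples by small spatial ripples.

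Comparing a minimum-norm interpolant with a sum of bumps is an established technique for noisy regression (Rakhlin & Zhai, 2019). The cost of such bumps depends on the separation of the points. Our main tool, Lemma 3.2, has a cost that depends only on their number. Its one-dimensional proof discards directions in which two points have nearly the same projection, a device also used for sliced Wasserstein distances (Carrière et al., 2017). The upper bounds combine stability with sampling inequalities, as is usual for kernel collocation. Separate input scales for space and time were proposed by Wang et al. (2021) for Fourier features.

Section 2 describes the wide limit. Sections 3 and 4 give the lower and upper bounds, and Section 5 concludes. Longer proofs are in the appendices.

## 2. Preliminaries

Write $z=(t,x)$, $D=d+1$, $y=(t,x,1/2)$ and $\Omega=(0,1)\times\Gamma$. As in Gao et al. (2023), the network is

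$$
\phi(z)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^\top y),\qquad\sigma=\mathrm{ReLU}^3, \tag{3}
$$

with independent initial weights $w_r\sim\mathcal N(0,I)$ and $a_r\sim\mathrm{Unif}\{-1,1\}$. Both layers are trained by gradient descent on (2) with learning rate $\eta$. The network after $\tau$ steps is $\phi^\tau$. All samples are distinct.

Fix $A>0$ and $\epsilon\in(0,1)$, and let $A/\mu\le T\le1$. Constants $c,C$ may depend on $d,A,\epsilon$, but not on $k$, $T$, $\nu$ or the samples. Throughout, $k\ge k_0(d,A,\epsilon)$. Put

$$
W=(0,A/\mu)\times\Gamma,\qquad \operatorname{err}(\phi)=\|\phi-u_k\|_W/\|u_k\|_W,
$$

where a set as a subscript denotes the $L^2$ norm on that set. Then $\|u_k\|_W\asymp\mu^{-1/2}$. The exponents are

$$
s=3+\frac d2,\qquad \alpha=\frac{2D(s-1)}{s-2},\qquad \beta=\frac{2d(2s-3)}{2s-5}. \tag{4}
$$

Thus $\alpha=2(d+1)(d+4)/(d+2)$ and $\beta=2d(d+3)/(d+1)$.

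Let $\bar s=\lceil s\rceil$. Let $\gamma(A)>0$ be the distance in $L^2(0,A)$ from $e^{-t}$ to the polynomials of degree below $\bar s$, divided by $\|e^{-t}\|_{(0,A)}$. Such a polynomial of unit norm is bounded by $\bar s/\sqrt A$. Hence $\gamma(A)^2\ge1-2\bar s^2/A$, and $\gamma(A)\to1$ as $A\to\infty$.

The neural tangent kernel (Jacot et al., 2018) is

$$
K(z,z')=\mathbb E\big[\sigma(w^\top y)\sigma(w^\top y')+\sigma'(w^\top y)\sigma'(w^\top y')\,y^\top y'\big].
$$

Let $\mathcal H$ be its reproducing kernel Hilbert space on $\Omega$.

**Lemma 2.1.** *$\mathcal H=H^s(\Omega)$ with equivalent norms. In particular, $\mathcal H\subset C^2(\overline\Omega)$.*

For $v\in C^2(\overline\Omega)$, let $Sv$ be the vector with entries $n_1^{-1/2}\mathcal Dv(z_i)$ and $(\nu/n_2)^{1/2}v(\tilde z_j)$. Then $\mathcal L=\frac12|S(\phi-u_k)|^2$. We call $v\in\mathcal H$ an *interpolant* if $Sv=Su_k$.

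Let $S^*$ be the adjoint of $S$ on $\mathcal H$. The matrix $SS^*$ is the sum $G^\infty+\widetilde G^\infty$ of the Gram matrices of Gao et al. It is positive definite, because bump functions show that $S$ is onto. By Lemma 2.1 there is $\eta_0=\eta_0(d,\nu)>0$ with $\eta_0\|SS^*\|\le1$ for all samples. We fix any $\nu>0$ and $0<\eta\le\eta_0$, and define

$$
M=I-\eta S^*S,\qquad \bar v_\tau=(I-M^\tau)u_k,\qquad\zeta_\tau=M^\tau\phi^0.
$$

**Lemma 2.2.** *Fix the samples and let $m\to\infty$. With probability tending to one, the loss converges to zero and $\phi^\tau$ converges to a network $\phi^\infty$. Moreover, $\sup_\tau\|\phi^\tau-\bar v_\tau-\zeta_\tau\|_\Omega\to0$ in probability.*

**Lemma 2.3.** *(i) Every interpolant $v$ satisfies $\|\bar v_\tau\|_{\mathcal H}\le\|v\|_{\mathcal H}$ for all $\tau$. The function $u_k-\bar v_\infty$ is the orthogonal projection of $u_k$ onto $\ker S$.*

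*(ii) For every bounded linear functional $\ell$ on $C(\overline\Omega)$ and every $b>0$,*

$$
\limsup_{m\to\infty}\mathbb P\Big(\sup_\tau|\ell(\zeta_\tau)|\ge b\Big)\le\frac{4\|\ell\|_{\mathcal H^*}^2}{b^2},\qquad
\mathbb E\,\ell(\zeta_\infty)^2\le\|\ell|_{\ker S}\|^2 .
$$

We say that training **fails** on given samples if, for all sufficiently large $m$, with probability at least $1-\epsilon$, the loss tends to zero and

$$
\inf_{\tau\ge0}\operatorname{err}(\phi^\tau)\ge\gamma(A)-\epsilon .
$$

Training **succeeds** if the same holds with this inequality replaced by $\operatorname{err}(\phi^\infty)\le\epsilon$.

The window $W$ carries at least the fraction $1-e^{-2A}$ of the squared norm of $u_k$. Failure therefore also bounds the relative error on the whole domain from below. For large $A$ and small $\epsilon$, it means that no iterate is appreciably better than the zero function. Success concerns only $W$, which is the whole domain when $T=A/\mu$.

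## 3. Lower Bound Analysis

We first show that an accurate iterate must have a large norm (Lemma 3.1). We then construct an interpolant of small norm (Lemmas 3.2 and 3.3). The three lemmas are proved in Appendix B.

**Lemma 3.1.** *There is $c_0>0$ with the following property. For any samples and all sufficiently large $m$, with probability at least $1-\epsilon/2$, we have $\operatorname{err}(\phi^\tau)\ge\gamma(A)-\epsilon$ for every $\tau$ such that $\|\bar v_\tau\|_{\mathcal H}^2\le c_0\mu^{2s-1}$. In particular, training fails if some interpolant has $\|v\|_{\mathcal H}^2\le c_0\mu^{2s-1}$.*

For a $d\times d$ matrix field $F$, write $\operatorname{div}^2F=\sum_{i,j}\partial_{x_i}\partial_{x_j}F_{ij}$. This operator contains no time derivative. Put $\vartheta=(2s-5)/d>1$.

**Lemma 3.2.** *There is $\kappa=\kappa(d,s)\ge0$ with the following property. Let $R$ be supported in $[-1,1]^D$ with $\|R\|_{C^{\bar s}}\le1$, and let $Z$ be any set of $N$ points in $[-5,5]^D$. Then some $F$ supported in $[-5,5]^D$ satisfies*

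$$
\operatorname{div}^2F=R\ \text{ on }Z,\qquad\|F\|^2_{H^s(\mathbb R^D)}\le C\,\Phi(N),\qquad\Phi(N):=N^\vartheta\log^\kappa(N+2).
$$

*For $d=1$ and $s=7/2$, one can take $\kappa=0$.*

To handle the boundary condition, we work on $\mathbb R\times\mathbb T^d$ with $\mathbb T=\mathbb R/4\mathbb Z$. Let $Z^*$ be the orbit of the interior samples under the reflections $x_i\mapsto2-x_i$. It has $2^dn_1$ points.

**Lemma 3.3.** *There are $c_1,C_1>0$ with the following property. Let $h\le c_1/\mu$ and $4/h\in\mathbb N$. There is a family of cubes $Q_\iota\subset\mathbb R\times\mathbb T^d$, $\iota\in I$, independent of the samples, with side $10h$, overlap at most $11^D$, and $|I|\le C_1\mu^{-1}h^{-D}$. Put $N_\iota=|Z^*\cap Q_\iota|$. For every $I_1\subset I$, some interpolant satisfies*

$$
\|v\|_{\mathcal H}^2\le\frac{c_0}2\mu^{2s-1}+C_1\mu^2h^{D+2-2s}\Big(|I_1|+h^2\sum_{\iota\notin I_1}\Phi(N_\iota)\Big). \tag{5}
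$$

**Theorem 3.4.** *There is $c>0$ such that training fails for every choice of interior and boundary samples with*

$$
n_1\le c\,k^\beta(\log k)^{-\kappa}.
$$

*For $d=1$, it fails whenever $n_1\le ck^4$.*

*Proof.* Take an admissible $h\asymp1/\mu$ and a small $\theta>0$. Set

$$
N=\theta\mu^{2/\vartheta}(\log k)^{-\kappa},\qquad I_1=\{\iota:N_\iota>N\}.
$$

Since $\mu^{d+2/\vartheta}\asymp k^\beta$, a small $c$ gives $n_1\le\theta\mu^dN$. Bounded overlap then gives $|I_1|\le C\theta\mu^d$. Also $|I|\le C\mu^d$ and $\Phi(N)\le C\theta\mu^2$. The last term of (5) is therefore at most

$$
C\mu^{2s-1-d}\big(\theta\mu^d+\mu^{-2}\mu^d\,\theta\mu^2\big)=2C\theta\mu^{2s-1}.
$$

Choose $\theta$ small and apply Lemma 3.1. □

**Theorem 3.5.** *Let the interior samples be independent and uniform on $(0,T)\times\Gamma$. There is $c>0$ such that, if $n_1\le cTk^\alpha$, then with probability at least $1-\epsilon$ over these samples, training fails for every choice of boundary samples.*

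*Proof.* Let $h_*=\mu^{-(s-1)/(s-2)}$, which is $o(1/\mu)$. For a small $\theta>0$, take an admissible $h\in[h_*/\theta,2h_*/\theta]$ and $I_1=\emptyset$. Since $h_*^{-D}\asymp k^\alpha$, a small $c$ gives $n_1\le Th^{-D}$.

A sample has an image in $Q_\iota$ with probability at most $Ch^D/T$. So $N_\iota$ is at most $2^d$ times a binomial variable of bounded mean, and $\mathbb E\Phi(N_\iota)\le C$. The last term of (5) thus has expectation at most

$$
C\mu h^{4-2s}\le C\theta^{2s-4}\mu^{2s-1}.
$$

For small $\theta$, Markov's inequality and Lemma 3.1 finish the proof. □

*Remark 3.6.* Lemma 3.1 also limits the optimization rate. Diagonalizing $SS^*$ and using $|Su_k|^2\le\nu$ gives

$$
\|\bar v_\tau\|^2_{\mathcal H}\le\nu\min\{\eta\tau,\ 1/\lambda_{\min}(SS^*)\}.
$$

The rate $\lambda_0+\widetilde\lambda_0$ in Theorem 4.5 of Gao et al. is at most $\lambda_{\min}(SS^*)$. On any samples for which training does not fail, this rate is therefore at most $C\nu k^{-2d-10}$.

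## 4. Upper Bound Analysis

By Lemma 2.3(i), it is enough to show that functions in $\ker S$ are small on $W$. Let $\Sigma_0=\{0\}\times\Gamma$ and $\Sigma_1=(0,A/\mu)\times\partial\Gamma$, and let $\Delta_0$ be the Dirichlet Laplacian on $\Gamma$. The proofs for this section are in Appendix C.

**Lemma 4.1.** *For $e\in C^2(\overline W)$,*

$$
\|e\|_W\le C\Big(\|(\mu-\Delta_0)^{-1}\mathcal De\|_W+\mu^{-1/2}\|e\|_{\Sigma_0}+\mu^{-1/4}\|e\|_{\Sigma_1}\Big).
$$

**Lemma 4.2.** *There is $c_2>0$ such that training succeeds whenever $\|e\|_W\le c_2\mu^{-s}\|e\|_{\mathcal H}$ for all $e\in\ker S$.*

Let $J_0$ be a sufficiently large fixed integer. A set is *$h$-dense* in an $n$-dimensional box if the box can be tiled by boxes with sides in $[h,2h]$, so that the set meets each of the $J_0^n$ congruent cells of every tile. The next lemma is a standard sampling inequality (cf. Narcowich et al., 2005).

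**Lemma 4.3.** *Let $q\ge1$ and $q>n/2$. If $f\in H^q(Q)$ vanishes on an $h$-dense subset of an $n$-dimensional box $Q$, then*

$$
\|f\|_Q+h\|\nabla f\|_Q\le Ch^q|f|_{H^q(Q)}.
$$

**Theorem 4.4.** *There is $C>0$ such that the following hold.*

*(i) Training succeeds on some set of samples with $n_1+n_2\le Ck^\beta$.*

*(ii) Let all samples be independent and uniform, on $(0,T)\times\Gamma$ and on its parabolic boundary respectively. If $n_2\ge n_1\ge CTk^\alpha\log k$, then training succeeds with probability at least $1-\epsilon$ over the samples.*

**Theorem 4.5.** *Let $T=A/\mu$, replace $y$ in (3) by $(kt,x,1/2)$, and let $\eta\le\eta_0/k^2$. Then training succeeds on some set of samples with $n_1+n_2\le Ck^d$.*

*Remark 4.6.* The factor $k$ in Theorem 4.5 can be absorbed into the weights, so it changes neither the class of networks nor the loss. On the samples of that theorem, both versions of gradient descent reach a global optimum. The stretched version succeeds, while the original one fails by Theorem 3.4.

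### 4.1. Generalization to Other Activations and Initializations

**Corollary 4.7.** *Let $\sigma=\mathrm{ReLU}^p$ for an integer $p\ge3$. Theorems 3.4, 3.5 and 4.4, except for the last sentence of Theorem 3.4, hold in the following cases. The exponents $\alpha,\beta$ and all constants are computed from the stated value of $s$.*

*(i) For the network (3), $s=p+d/2$.*

*(ii) For the network $\sum_ra_r\sigma(w_r^\top y)$ with HeNormal or LecunNormal initialization and learning rate $\eta/m$, $s=p+1+d/2$.*

*Proof.* The network enters only through Lemmas 2.1–2.3, and the later proofs are written in terms of $s$. In case (i), Appendix A applies with $3$ replaced by $p$.

In case (ii), use $\sqrt m\,a_r$ as the outer weight. This gives the form (3), with learning rate $\eta$ in the outer layer and $\eta/m$ in the inner layer. In Appendix A.2, the inner block of each parameter update is then multiplied by $1/m$. So the limiting kernel is the first term of $K$, whose space is $H^{p+1+d/2}$ by Appendix A.1. The covariance of $\phi^0$ is a constant multiple of this kernel, which changes only the constants in Lemma 2.3(ii). □

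Case (ii) with $p=3$ covers the normal initializations in Corollary 4.7 of Gao et al. For $d=1$ it gives $\beta=3$ and $\alpha=28/5$. In every case, $\beta>2d$.

## 5. Conclusion

For wide two-layer PINNs with isotropic initialization, convergence to a global optimum cannot be upgraded to accuracy at the classical number of points, however the points are placed. For heat modes we found the exact exponents for the best placement and for uniform sampling, and we showed that stretching the time input removes the gap. We do not know whether the logarithms are needed. Our upper bounds do not control times beyond the window $W$. Narrow networks, and samples chosen in response to the random initialization, are also outside the analysis.

## A. Some Preparatory Works

We use Sobolev–Slobodeckij norms, which are equivalent to the Fourier norms on $\mathbb R^D$ and $\mathbb R\times\mathbb T^d$. Three facts follow directly from their definition.

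- If every point lies in at most $n$ of the supports, then $\|\sum f_\iota\|_{H^q}^2\le2n\sum\|f_\iota\|_{H^q}^2$.
- For $h\le1$, $\|f(\cdot/h)\|_{H^q}^2\le h^{D-2q}\|f\|_{H^q}^2$.
- For disjoint boxes $Q_j\subset Q$, $\sum_j|f|_{H^q(Q_j)}^2\le|f|^2_{H^q(Q)}$.

Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For a vector argument, $\chi$ denotes the product over the coordinates. The Fourier variables dual to $(t,x)$ are $(\omega,\xi)$.

### A.1. Proof of Lemma 2.1

We use Theorem 2.5 of Liu et al. (2025). On a bounded Lipschitz domain in $\mathbb R^D$, the kernel

$$
\int_{\mathbb S^D}(w\cdot(z,1))_+^j\,(w\cdot(z',1))_+^j\,dw
$$

has reproducing kernel Hilbert space $H^{j+(D+1)/2}$, with equivalent norm. By homogeneity and a dilation, the same holds for $K_j=\mathbb E(w^\top y)_+^j(w^\top y')_+^j$.

Now $K=K_3+9(y^\top y')K_2$. So $\mathcal H$ consists of the sums $f+\sum_iy_if_i$ with $f\in H^{s+1}$ and $f_i\in H^s$, with a norm equivalent to the quotient norm. Multiplication by $y_i$ is bounded on $H^s$, and the last coordinate of $y$ is constant. This gives both continuous inclusions. □

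### A.2. Proof of Lemma 2.2

This is the usual lazy training argument (Du et al., 2019; Lee et al., 2019; Gao et al., 2023). In this proof constants may depend on the samples, and $o(1)$ means convergence to zero in probability, uniformly in $\tau$.

Let $\Theta$ be the parameter vector, $\mathsf r=S(\phi-u_k)$ the residual, and $\mathsf J$ its Jacobian. Let $U$ be the set where every neuron is within $m^{-1/3}$ of its initial value. With probability tending to one, all initial weights are at most $\log m$. On $U$, each neuron's contribution to $\mathsf r$ is then Lipschitz with constant $m^{-1/2}\log^Cm$. Its second derivatives obey the same bound, unless the neuron can reach a hyperplane $w^\top y=0$ of a sample. The expected fraction of such neurons is $\mathcal O(m^{-1/3})$. Hence, uniformly on $U$,

$$
\mathsf J(\Theta)=\mathsf J(\Theta_0)+o(1),\qquad \mathsf r(\Theta')-\mathsf r(\Theta)=\mathsf J(\Theta_0)(\Theta'-\Theta)+o(1)|\Theta'-\Theta|.
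$$

The law of large numbers gives $\mathsf J(\Theta_0)\mathsf J(\Theta_0)^\top\to SS^*$. So, as long as the iterates stay in $U$,

$$
\mathsf r_{\tau+1}=(I-\eta SS^*)\mathsf r_\tau+o(1)\eta|\mathsf r_\tau|. \tag{6}
$$

With $\lambda=\lambda_{\min}(SS^*)$, this gives $|\mathsf r_\tau|\le(1-\eta\lambda/2)^\tau|\mathsf r_0|$. Up to and including the next step, each neuron therefore moves at most $Cm^{-1/2}|\mathsf r_0|\log^Cm$. Since $\mathsf r_0$ is bounded in probability, induction shows that the iterates never leave $U$. They converge, and the loss tends to zero. From (6) we also get

$$
\eta\sum_\tau|\mathsf r_\tau-(I-\eta SS^*)^\tau\mathsf r_0|=o(1).
$$

Finally, uniformly in $z$,

$$
\phi^{\tau+1}(z)-\phi^\tau(z)=-\eta\,\nabla_\Theta\phi(z;\Theta_0)^\top\mathsf J(\Theta_0)^\top\mathsf r_\tau+o(1)\eta|\mathsf r_\tau|.
$$

By the law of large numbers, $\nabla_\Theta\phi(\cdot;\Theta_0)^\top\mathsf J(\Theta_0)^\top$ converges to $S^*$ as a map into $L^2(\Omega)$. Summing over the steps gives

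$$
\phi^\tau=\phi^0-\eta\sum_{j<\tau}S^*(I-\eta SS^*)^j\mathsf r_0+o(1)=\bar v_\tau+\zeta_\tau+o(1).\qquad\square
$$

### A.3. Proof of Lemma 2.3

(i) Since $I-M^\tau=\eta\sum_{j<\tau}M^jS^*S$, we have $\bar v_\tau=(I-M^\tau)v$ for every interpolant $v$. On $\mathcal H$ we have $0\preceq M\preceq I$, and $M^\tau$ tends to the projection onto $\ker S$.

(ii) Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $S^*S$ for its nonzero eigenvalues $\lambda_1\le\dots\le\lambda_n$. Put $\ell_i=\ell(e_i)\langle e_i,\cdot\rangle_{\mathcal H}$ and $\ell_0=\ell-\sum_{i\ge1}\ell_i$. These functionals are orthogonal in $\mathcal H^*$, and $\|\ell_0\|=\|\ell|_{\ker S}\|$. Each is a combination of $\ell$ and the coordinates of $S$, so it extends to $C^2$. With $Y_i=\ell_i(\phi^0)$,

$$
\ell(\zeta_\tau)=Y_0+\sum_{i\ge1}(1-\eta\lambda_i)^\tau Y_i .
$$

The covariance of $\phi^0$ is the first term of $K$. Hence $\operatorname{Cov}(Y)\preceq\operatorname{diag}(\|\ell_i\|^2)$, which proves the second inequality.

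Summation by parts gives $\sup_\tau|\ell(\zeta_\tau)|\le\max_j|Y_0+\dots+Y_j|$. As $m\to\infty$, $Y$ converges in law to a centered Gaussian vector. Add an independent centered Gaussian vector so that the covariance becomes $\operatorname{diag}(\|\ell_i\|^2)$. By Jensen's inequality, this does not decrease the second moment of the maximum. By Doob's inequality, that moment is then at most $4\|\ell\|_{\mathcal H^*}^2$. Markov's inequality gives the first claim. □

## B. Technical Proofs for Section 3

### B.1. Proof of Lemma 3.1

The $\bar s$-th derivatives of functions in $C_c^\infty(0,A)$ are dense in the orthogonal complement of the polynomials of degree below $\bar s$. Choose such a derivative $q$ with unit $L^2$ norm and

$$
\int qe^{-t}\,dt\ge(\gamma(A)-\epsilon/4)\|e^{-t}\|_{(0,A)}.
$$

Let $\ell(v)=\int_W\mu^{1/2}q(\mu t)g_k(x)v\,dz$. Then $|\ell(v)|\le\|v\|_W$ and $\ell(u_k)\ge(\gamma(A)-\epsilon/4)\|u_k\|_W$. Since $\hat q$ vanishes to order $\bar s$ at zero, Lemma 2.1 and Plancherel's identity give

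$$
\|\ell\|_{\mathcal H^*}^2\le C\mu^{-2s}\int|\omega|^{-2s}|\hat q(\omega)|^2d\omega\le C\mu^{-2s}.
$$

If $\|\bar v_\tau\|^2_{\mathcal H}\le c_0\mu^{2s-1}$ and $c_0$ is small, then $|\ell(\bar v_\tau)|\le\frac\epsilon4\|u_k\|_W$. By Lemma 2.3(ii), the same bound holds for $\sup_\tau|\ell(\zeta_\tau)|$, except with limiting probability at most $C\mu^{1-2s}\le\epsilon/4$. By Lemma 2.2, it holds for the remainder with probability tending to one. The inequality $\|\phi^\tau-u_k\|_W\ge\ell(u_k)-|\ell(\phi^\tau)|$ proves the first claim. The second follows from Lemmas 2.2 and 2.3(i). □

### B.2. Proof of Lemma 3.2 in Every Dimension

We first record an elementary fact. Let $f\in C^{\bar s}$ be supported in $[-1,1]^D$, and suppose that $\int f\,dx=\int x_if\,dx=0$ for all $t$ and $i$. Then

$$
f=\operatorname{div}^2F_0,\qquad\operatorname{supp}F_0\subset[-1,1]^D,\qquad\|F_0\|_{C^{\bar s}}\le C\|f\|_{C^{\bar s}}. \tag{7}
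$$

Indeed, integrating one variable at a time gives operators $T_i$ such that $f=\chi(x)\int f\,dx+\sum_i\partial_{x_i}T_if$ for every $f$ supported in the cube. They are bounded on $C^{\bar s}$ and keep the support in the cube. Under our hypotheses $\int T_if\,dx=-\int x_if\,dx=0$, so the identity can be applied a second time.

Let $\mathsf C(N)$ be the least bound on $\|F\|_{H^s}^2$ that works for all admissible $R$ and all sets of at most $N$ points. Thus $\mathsf C(0)=0$. Put $\Lambda(X)=\sup_{1\le N\le X}\mathsf C(N)/N^\vartheta$, with $\Lambda(X)=0$ for $X<1$.

**Step 1: move the residual away from crowded columns.** Take an integer $B\ge2$ and put $N'=2\cdot11^dN/B^d$. Call $j\in\mathbb Z^d$ *light* if $|j|_\infty\le B/2$ and the column $\{|Bx-j|_\infty\le5\}$ contains at most $N'$ points of $Z$. Each point lies in at most $11^d$ columns, so at least $B^d/2$ indices are light. The function

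$$
b(x)=\sum_{j\text{ light}}\chi(Bx-j)
$$

is supported in $[-1,1]^d$ and satisfies $0\le b\le1$ and $\int b\ge1/2$. Hence the Gram matrix of $1,x_1,\dots,x_d$ for the weight $b$ is bounded below by a constant depending only on $d$.

So there is $P(t,x)$, affine in $x$, such that $R-bP$ satisfies the moment conditions of (7). Its coefficients are bounded in $C^{\bar s}$ and vanish for $|t|\ge1$. By (7),

$$
R-bP=\operatorname{div}^2F_0,\qquad\|F_0\|_{H^s}^2\le CB^{2\bar s}.
$$

**Step 2: repeat on smaller cubes.** Let $\iota=(i,j)$ range over $|i|\le B$ and light $j$. Then

$$
bP=\sum_\iota R_\iota(Bz-\iota),\qquad R_\iota(z)=\chi(z)P\big((z+\iota)/B\big),\qquad\|R_\iota\|_{C^{\bar s}}\le C.
$$

The cube $(\iota+[-5,5]^D)/B$ lies in $[-5,5]^D$ and contains $N_\iota\le N'$ points of $Z$. Also $\sum N_\iota\le11^DN$. Let $F_\iota$ solve the problem for $R_\iota$ and these points, rescaled. Then

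$$
F=F_0+B^{-2}\sum_\iota F_\iota(Bz-\iota)
$$

solves the problem for $R$ and $Z$. Since $2s-4-D=d(\vartheta-1)$, scaling and bounded overlap give

$$
\mathsf C(N)\le CB^{2\bar s}+CB^{d(\vartheta-1)}\Lambda(N')\sum_\iota N_\iota^\vartheta\le CB^{2\bar s}+C\Lambda(N')N^\vartheta .
$$

**Step 3: solve the recursion.** Taking $B$ so large that $N'<1$ shows that every $\mathsf C(N)$ is finite. For large $N$, take $B=\lfloor N^{1/(2\bar s)}\rfloor$, so that $N'\le N^{1-1/(3\bar s)}$. This gives

$$
\Lambda(X)\le C+C\Lambda\big(X^{1-1/(3\bar s)}\big).
$$

After $\mathcal O(\log\log X)$ iterations the argument is bounded. Hence $\Lambda(X)\le C\log^\kappa(X+2)$ for some $\kappa$. □

### B.3. Proof of Lemma 3.2 without the Logarithm

Let $d=1$, $s=7/2$ and $N\ge1$. We need $\partial_x^2F=R$ on $Z$ and $\|F\|_{H^{7/2}}\le CN$.

Put $J=1+\lceil\log(N+2)\rceil$. For $|i|\le J$, let $Z_i=Z\cap\{|Jt-i|<1\}$ and $N_i=|Z_i|$, so that $\sum N_i\le2N$. We construct $U_i$ with $\partial_x^2U_i=R$ on $Z_i$ and set

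$$
F=\sum_{|i|\le J}\chi(Jt-i)\,U_i .
$$

The cutoffs sum to one on the support of $R$, so $\partial_x^2F=R$ on $Z$.

**Step 1: interpolate along one direction.** Fix $i$. Each pair $z,z'\in Z_i$ with $t\ne t'$ has a slope $c_{zz'}=(x-x')/(t-t')$. Let $\mathcal C$ consist of those $c\in[-1,1]$ that are farther than $(N+1)^{-2}$ from all these slopes. Then $|\mathcal C|\ge1$, and for $c\in\mathcal C$ the projection $\pi_c(z)=x-ct$ is injective on $Z_i$.

Let $f_c$ be the continuous piecewise linear function that vanishes outside $(-3,3)$ and equals $R(z)$ at each node $\pi_c(z)\in(-3,3)$, $z\in Z_i$. Since $R(z)\ne0$ implies $|\pi_c(z)|\le2$, we have $f_c\circ\pi_c=R$ on all of $Z_i$. For the same reason, the two end segments contribute at most $2$ to $\|f_c'\|_{L^2}^2$.

Consider neighboring nodes $\pi_c(z),\pi_c(z')$ at distance $l$. We have $|R(z)-R(z')|\le l+2|t-t'|$ and $|t-t'|\le2/J$. If $t\ne t'$, then $l=|t-t'|\,|c-c_{zz'}|$. So this segment contributes at most

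$$
2l+\frac{16}{J\,|c-c_{zz'}|},
$$

where the second term is absent if $t=t'$. Summing and integrating over $c$ gives

$$
\int_{\mathcal C}\|f_c'\|_{L^2}^2\,dc\le C+CN_i^2\,\frac{\log(N+2)}J\le C(N_i+1)^2. \tag{8}
$$

**Step 2: integrate twice with compact support.** Let $I_+=(1,2)$, $I_-=(-2,-1)$, and

$$
b_\pm=\min\big\{1,\ 8(N_i+1)\operatorname{dist}\big(\cdot,\ \pi_c(Z_i)\cup(\mathbb R\setminus I_\pm)\big)\big\}.
$$

These functions vanish at the nodes, have slope at most $8(N_i+1)$, and equal one on at least three quarters of $I_\pm$. The matrix of their zeroth and first moments has bounded entries and determinant of modulus at least $9/8$. By adding bounded multiples of $b_\pm$, we may therefore assume that both moments of $f_c$ vanish. The interpolation property, the bound $|f_c|\le C$ and (8) are preserved.

Then $f_c=\varphi_c''$ with $\varphi_c$ supported in $[-3,3]$, and

$$
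\|\varphi_c\|_{H^2}\le C,\qquad\int_{\mathcal C}\|\varphi_c\|_{H^3}^2\,dc\le C(N_i+1)^2.
$$

**Step 3: average over the directions.** Define

$$
U_i(t,x)=\frac1{|\mathcal C|}\int_{\mathcal C}\varphi_c(x-ct)\,dc .
$$

Then $\partial_x^2U_i=R$ on $Z_i$, and $F$ is supported in $[-2,2]\times[-5,5]$.

Split $U_i=U'+U''$ into its parts with $|\xi|\le J$ and $|\xi|>J$. Minkowski's inequality gives $\|\chi(Jt-i)U'\|_{H^4}\le CJ^4$. The Fourier transform of $U''$ is supported where $c=-\omega/\xi\in\mathcal C$ and $|\xi|>J$. There it equals $2\pi|\mathcal C|^{-1}|\xi|^{-1}\hat\varphi_c(\xi)$. Substituting $\omega=-c\xi$ gives

$$
\iint(J+|\omega|+|\xi|)^7|\widehat{U''}|^2\,d\omega\,d\xi\le C\int_{\mathcal C}\int|\xi|^6|\hat\varphi_c|^2\,d\xi\,dc\le C(N_i+1)^2.
$$

By scaling, multiplication by $\chi(Jt-i)$ is bounded for the norm on the left, uniformly in $J$. Therefore

$$
\|F\|_{H^{7/2}}\le C\sum_{|i|\le J}(N_i+J^4)\le C(N+J^5)\le CN.\qquad\square
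$$

### B.4. Proof of Lemma 3.3

**Step 1: a profile of small norm.** The functions $|\omega|^s\hat f$ with $f\in C_c^\infty(\mathbb R\setminus\{0\})$ are dense in $L^2(\mathbb R)$. To see this, let $g$ be orthogonal to all of them. Then $|\omega|^sg$ is the Fourier transform of a distribution supported at zero, so it is a polynomial. No nonzero polynomial divided by $|\omega|^s$ is square integrable both near zero and near infinity. Hence $g=0$.

Subtracting such an $f$ from a cutoff of $e^{-t}$ gives a real $\psi\in C_c^\infty(\mathbb R)$ that equals $e^{-t}$ near zero and has $\int|\omega|^{2s}|\hat\psi|^2$ as small as we wish. The function $v^\circ=\psi(\mu t)g_k(x)$ satisfies

$$
\|v^\circ\|_{\mathcal H}^2\le C\mu^{2s-1}\int\big(\omega^2+(1+\mu)/\mu^2\big)^s|\hat\psi|^2d\omega\le\frac{c_0}4\mu^{2s-1}
$$

for a suitable fixed $\psi$ and all large $k$. For $t\ge0$ we have $\mathcal Dv^\circ=\mu\rho(\mu t)g_k$, where $\rho=(\psi'+\psi)\mathbb I(t>0)$. This $\rho$ is smooth and supported in an interval $[t_-,t_+]$ with $t_->0$.

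**Step 2: split the residual.** Let $c_1=t_-/8$. Let $I$ index the functions $\chi(z/h-\iota)$ on $\mathbb R\times\mathbb T^d$ whose support meets $\{t_-\le\mu t\le t_+\}$, and put $Q_\iota=h(\iota+[-5,5]^D)$. These cubes have the stated number and overlap, and they lie in $\{0<t<1\}$. Since $h\mu$ and $hk$ are bounded, the partition of unity gives

$$
\mu\rho(\mu t)g_k=\mu\sum_{\iota\in I}R_\iota(z/h-\iota),
$$

with $R_\iota$ supported in $[-1,1]^D$ and $\|R_\iota\|_{C^{\bar s}}\le C$.

For $\iota\notin I_1$, apply Lemma 3.2 to $R_\iota$ and the rescaled points of $Z^*\cap Q_\iota$, and call the result $F_\iota$. Set

$$
f=\mu\sum_{\iota\in I_1}R_\iota(z/h-\iota),\qquad F=\mu h^2\sum_{\iota\notin I_1}F_\iota(z/h-\iota).
$$

Then $f+\operatorname{div}^2F=\mathcal Dv^\circ$ on $Z^*$. Scaling and bounded overlap give

$$
\|f\|_{H^{s-1}}^2+\|F\|_{H^s}^2\le C\mu^2h^{D+2-2s}\Big(|I_1|+h^2\sum_{\iota\notin I_1}\Phi(N_\iota)\Big).
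$$

**Step 3: solve the heat equation.** Let $E$ solve $\mathcal DE=f+\operatorname{div}^2F$ with $E=0$ for $t\le0$. Then $e^{-t}E$ is obtained from $e^{-t}(f+\operatorname{div}^2F)$ by the Fourier multiplier $(1+\mathrm i\omega+|\xi|^2)^{-1}$. Its modulus is at most $C(1+|\omega|+|\xi|^2)^{-1}$, so

$$
\|E\|_{H^s((0,1)\times\mathbb T^d)}\le C\big(\|f\|_{H^{s-1}}+\|F\|_{H^s}\big).
$$

The function $v^\circ-E$ has initial value $g_k$, and its residual vanishes on $Z^*$. Let $v$ be its component that is odd under every reflection $x_i\mapsto2-x_i$. Both properties persist, because $g_k$ is odd and $Z^*$ is invariant. The reflections fix $x_i=\pm1$ in $\mathbb T$, so $v$ also vanishes on the lateral boundary. Thus $v$ is an interpolant for any boundary samples, and it satisfies (5). □

## C. Technical Proofs for Section 4

### C.1. Proof of Lemma 4.1

Expand in the orthonormal Dirichlet eigenfunctions $\prod_i\sin(\xi_i(x_i+1))$, where $\xi\in(\frac\pi2\mathbb N)^d$. For $f\in H^2(\Gamma)$, Green's formula gives $(-\Delta f)_\xi=|\xi|^2f_\xi+b_\xi(f)$. Each face $x_i=\pm1$ contributes to $b_\xi(f)$ the factor $\pm\xi_i$ times a sine coefficient of the trace on that face. Parseval's identity on the faces, and the bound $\sum_{\xi_i}\xi_i^2(\mu+\xi_i^2)^{-2}\le C\mu^{-1/2}$, give

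$$
\sum_\xi\frac{b_\xi(f)^2}{(\mu+|\xi|^2)^2}\le C\mu^{-1/2}\|f\|^2_{\partial\Gamma}. \tag{9}
$$

The coefficients of $e$ satisfy $e_\xi'+|\xi|^2e_\xi=(\mathcal De)_\xi-b_\xi(e)$. Convolution with $e^{-|\xi|^2t}$ on $L^2(0,A/\mu)$ has norm at most $\min\{A/\mu,|\xi|^{-2}\}\le C/(\mu+|\xi|^2)$. The initial value contributes at most $(A/\mu)^{1/2}|e_\xi(0)|$. Sum the squares over $\xi$ and use (9). □

### C.2. Proof of Lemma 4.2

Tile $W$ by boxes with sides of order $1/\mu$. The scaled interpolation and Sobolev inequalities give

$$
\mu^{-1}\|e_t\|_W+\mu^{-2}\|e_{tt}\|_W+\mu^{-D/2}\sup_W|e|\le C\big(\|e\|_W+\mu^{-s}\|e\|_{\mathcal H}\big). \tag{10}
$$

Extending $e^{-t}$ from $t\ge0$ to a Schwartz function shows that $\|u_k\|_{\mathcal H}\le C\mu^{s-1/2}$. Lemma 2.3(i) and the hypothesis then give $\|u_k-\bar v_\infty\|_W\le Cc_2\|u_k\|_W$.

For $c_2\le1$, (10) shows that evaluation at a point of $W$ has norm at most $C\mu^{D/2-s}$ on $\ker S$. Lemma 2.3(ii) gives

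$$
\mathbb E\|\zeta_\infty\|_W^2\le C\mu^{D-2s}\|u_k\|_W^2 .
$$

For small $c_2$ and large $k$, the claim follows from Markov's inequality and Lemma 2.2. □

### C.3. Proof of Lemma 4.3

Rescale one tile to the unit cube. By the Bramble–Hilbert lemma (Dupont & Scott, 1980), some polynomial $P$ of degree below $q$ satisfies $\|f-P\|_{H^q}\le C|f|_{H^q}$. By the Sobolev embedding, $|P|\le C|f|_{H^q}$ at the zeros of $f$.

Polynomials of this degree satisfy $\|\nabla P\|_\infty\le C\|P\|_\infty$. So for large $J_0$, the maximum of $|P|$ is at most twice its maximum over these zeros. Hence $\|f\|_{H^1}\le C|f|_{H^q}$. Scale back and sum over the tiles. □

### C.4. Proof of Theorem 4.4

Let $e\in\ker S$ with $\|e\|_{\mathcal H}=1$. We verify the hypothesis of Lemma 4.2. By Lemma 2.1, $\mathcal De$ is bounded in $H^{s-2}(\Omega)$. By the trace theorem, it is uniformly bounded in $H^{s-5/2}$ on time slices, and $e$ is bounded in $H^{s-1/2}$ on each face.

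(i) Take a large integer $J$ and put $h=J^{-1}\mu^{-(2s-3)/(2s-5)}$. Then

$$
h\le1/\mu,\qquad h^{s-5/2}\le J^{-1}\mu^{3/2-s}.
$$

Choose interior samples that are $h$-dense in each slice $t_j=(j-\frac12)A/(J\mu)$, $1\le j\le J$. Choose boundary samples that are $h$-dense in $\Sigma_0$ and in the faces of $\Sigma_1$. This takes $\mathcal O(Jh^{-d})=\mathcal O(J^Dk^\beta)$ points. Lemma 4.3 gives

$$
\|\mathcal De(t_j)\|_\Gamma\le CJ^{-1}\mu^{3/2-s},\qquad\|e\|_{\Sigma_0\cup\Sigma_1}\le CJ^{-1}\mu^{-s},\qquad\|e_t\|_{\Sigma_1}\le C\mu^{1-s}.
$$

Let $G=(\mu-\Delta_0)^{-1}\mathcal De$. By (9) and (10),

$$
\|G_t\|_W\le\mu^{-1}\|e_{tt}\|_W+\|e_t\|_W+C\mu^{-1/4}\|e_t\|_{\Sigma_1}\le C\mu\big(\|e\|_W+\mu^{-s}\big).
$$

Comparing $G$ with its value on the nearest slice, we obtain

$$
\|G\|_W\le\Big(\frac A\mu\Big)^{1/2}\max_j\|G(t_j)\|_\Gamma+\frac A{J\mu}\|G_t\|_W\le\frac CJ\big(\|e\|_W+\mu^{-s}\big).
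$$

Lemma 4.1 now gives $\|e\|_W\le CJ^{-1}(\|e\|_W+\mu^{-s})$. For a large fixed $J$, this implies $\|e\|_W\le c_2\mu^{-s}$.

(ii) Put $h=\theta\mu^{-(s-1)/(s-2)}$ with a small fixed $\theta$. Tile $W$, $\Sigma_0$ and the faces of $\Sigma_1$ at scale $h$. An interior sample hits a given interior cell with probability at least $ch^D/T$. A boundary sample hits a given boundary cell with probability at least $ch^d\ge ch^D/T$. There are polynomially many cells in $k$. If $n_2\ge n_1\ge CTk^\alpha\log k$ with $C=C(\theta)$ large, a union bound shows that all cells are hit with probability at least $1-\epsilon$.

On this event, Lemmas 4.1 and 4.3 give

$$
\|e\|_W\le C\big(\mu^{-1}h^{s-2}+\mu^{-1/4}h^{s-1/2}\big)\le C\theta^{s-2}\mu^{-s},
$$

with constants independent of $\theta$. For small $\theta$, this is at most $c_2\mu^{-s}$. □

### C.5. Proof of Theorem 4.5

In the variables $(t',x)=(kt,x)$, the network is (3) and the operator is $k\partial_{t'}-\Delta_x$. The map $S$ is still onto, and the bound on its norm grows by at most the factor $k$. So Lemmas 2.2 and 2.3 hold for $\eta\le\eta_0/k^2$, with $\mathcal H$ taken in these variables. Now $u_k=e^{-d\pi^2kt'}g_k$, and hence $\|u_k\|^2_{\mathcal H}\le Ck^{2s-1}$.

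Dilate by $k$, that is, pass to the variables $(k^2t,kx)$. The window becomes a union $\widehat W$ of $(2k)^d$ congruent boxes $Q$ of fixed size, and $\|u_k\|_{\widehat W}^2\asymp k^d$. Lemma 4.1 gives

$$
\|e\|_{\widehat W}\le C\big(\|\mathcal De\|_{\widehat W}+\|e\|_{\widehat\Sigma_0}+\|e\|_{\widehat\Sigma_1}\big),
$$

where $\mathcal D$ is the heat operator in the dilated variables.

For a small constant $h$, choose samples that are $h$-dense in every $Q$ and in each of its faces on the parabolic boundary. This takes $\mathcal O(h^{-D}k^d)$ points. For $e\in\ker S$, Lemma 4.3 and the trace theorem on each box give

$$
\|e\|_{\widehat W}^2\le Ch^{2s-4}\sum_Q\|e\|_{H^s(Q)}^2\le Ch^{2s-4}\big(\|e\|_{\widehat W}^2+k^{D-2s}\|e\|_{\mathcal H}^2\big).
$$

For small $h$, the first term on the right can be absorbed. Taking $e=u_k-\bar v_\infty$ gives $\|e\|_{\widehat W}^2\le Ch^{2s-4}k^d$, so its relative size is at most $Ch^{s-2}$.

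By the same estimate and the Sobolev embedding on $Q$, point evaluations in the window have norm at most $Ck^{D/2-s}$ on $\ker S$. The contribution of $\zeta_\infty$ is therefore negligible, as in Appendix C.2. A small fixed $h$ and Lemma 2.2 complete the proof. □
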